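# Efficiency of Multivariate Regression S-Estimators at the Normal Model with Many Predictors and Many Responses

Claude

*Autonomous unpublished manuscript*

*Abstract:* In fixed dimensions, the asymptotic efficiency of a multivariate regression S-estimator is the same for every number $p$ of predictors. We ask what remains of this when $p$ is proportional to the sample size $n$ and the number $q$ of responses tends to infinity, however slowly. For normal errors, normal predictors and a smooth bounded loss, we reduce the question to a variational problem for the distribution of the weights. We solve this problem for Tukey's biweight with nominal breakdown point $r\le 1/2$. Its efficiency tends to one whenever $\lim (p+q)/n<1-r$, and above that bound the estimator does not exist. If also $q/\log n\to\infty$, the efficiency is $1-K/q+o(1/q)$ with an explicit constant $K$. Certain other losses undergo a phase transition and lose full efficiency.

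*Key words and phrases:* Efficiency, high dimension, phase transition, S-estimator.

## 1. Introduction

Suppose that a $q$-variate response depends on a $p$-variate predictor through $\mathbf y=\mathcal B^\top\mathbf x+\boldsymbol\epsilon$, and that $\mathcal B$ and the error scatter must be estimated from $n$ independent observations. S-estimators do this with a high breakdown point. They go back to Rousseeuw and Yohai (1984) for $q=1$, and to Davies (1987) and Lopuhaä (1989) for location and scatter. Bilodeau and Duchesne (2000) and Van Aelst and Willems (2005) developed them for the present model.

With one response and 50% breakdown, their normal efficiency is at most 33% (Hössjer (1992)). With several responses this barrier disappears (Croux et al. (2011)), and for the usual losses the efficiency approaches one as $q$ grows (Rocke (1996)). Van Aelst and Willems (2005) showed that it does not involve $p$ at all. These statements let $n\to\infty$ first, and there are reasons to doubt them when $p/n$ is not small. The fit can then interpolate a positive fraction of the data, which a bounded loss rewards. For one response, serious losses of efficiency have been reported in this situation (Maronna and Yohai (2010)).

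Smucler (2016) studied redescending regression estimators with $p/n\to0$. For proportional dimensions, exact results are available for convex regression losses (El Karoui et al. (2013), Donoho and Montanari (2016)) and for monotone M-estimators of scatter (Couillet et al. (2015)). The closest work on nonconvex losses is by Vilucchio et al. (2025), Montanari and Saeed (2026) and Liu et al. (2026). Under additional conditions, they treat M-estimation with a given loss, such as Tukey's or the Cauchy loss. To our knowledge these results cover neither a growing number of responses nor the simultaneous estimation of their scatter.

In this paper we study the global minimizer that defines the S-estimator, for normal errors and predictors, when $p/n\to\alpha>0$, $q\to\infty$ and $q/n\to\gamma\ge0$. For the biweight with nominal breakdown point $r\le1/2$, we prove that the efficiency tends to one whenever $\alpha+\gamma<1-r$. If in addition $q/\log n\to\infty$, it equals

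$$1-\frac{2\theta^2(1-\alpha)(1-\gamma)}{q\,\{1-\theta(2\alpha+\gamma)\}^2}+o\Big(\frac1q\Big),\qquad \theta=2\{(1-r)^{-1/3}-1\}.$$

The approach rests on the fact that an S-estimate is a weighted least squares fit. There are only $n$ weights against $nq$ response values, so a law of large numbers holds for all admissible weights at once.

Section 2 contains the definitions. Section 3 treats the limiting efficiency and the phase transition, and Section 4 the term of order $1/q$. Two examples follow in Section 5 and some remarks in Section 6. The proofs are in the Appendix.

## 2. Definitions and Basic Properties

We write the loss as $\rho(d)=\rho(\infty)\varphi(d^2/c^2)$. The constant $c$ only rescales the scatter estimate, so we set $c=1$.

**Definition 1.** For $0<r<1$, an S-estimate $(\widehat{\mathcal B},\widehat\Sigma)$ is a pair $(B,S)$, with $S$ positive definite, that has the smallest $\det S$ subject to

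$$\frac1n\sum_{i=1}^n\varphi(t_i)=r,\qquad t_i=(\mathbf y_i-B^\top\mathbf x_i)^\top S^{-1}(\mathbf y_i-B^\top\mathbf x_i).\tag{2.1}$$

Ties are broken by any measurable, regression equivariant rule. Throughout we assume that

1. $\varphi$ is twice continuously differentiable on $[0,\infty)$ and $\varphi(0)=0$;
2. $\varphi'>0$ on $[0,1)$ and $\varphi=1$ on $[1,\infty)$.

The biweight is $\varphi(t)=1-(1-t)_+^3$. Put

$$s=\varphi^{-1}(r),\qquad u(t)=\frac{\varphi'(t)}{\varphi'(s)},\qquad \theta=-\frac{s\varphi''(s)}{\varphi'(s)}.$$

For the biweight, $s=1-(1-r)^{1/3}$ and $\theta=2s/(1-s)$.

We work at the model used in the simulations of Van Aelst and Willems (2005). The first entry of $\mathbf x_i$ is 1, and its other entries and those of $\boldsymbol\epsilon_i$ are independent standard normal variables. By equivariance we take $\mathcal B=0$. Let $X$ and $Y$ be the data matrices and $Z=(X,Y)$. All limits are taken under

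$$\frac pn\to\alpha>0,\qquad q\to\infty,\qquad \frac qn\to\gamma\ge0,\qquad \kappa:=\alpha+\gamma<1-r,\tag{2.2}$$

and we write $\beta=2\alpha+\gamma$. The constant in (2.1) may depend on $n$, provided that it converges to $r\in(0,1)$.

The bound on $\kappa$ is what ensures existence. A pair satisfying (2.1) has $t_i<1$ for at least $n(1-r)\ge p+q$ indices. Any $p+q$ rows of $Z$ are almost surely linearly independent, so $S\succeq c(I+B^\top B)$ for some $c>0$ depending on $Z$, and the minimum is attained. If $\kappa>1-r$, flattening $S$ onto a hyperplane through $p+q-1$ observations drives the determinant to zero. The maximal breakdown choice $r=(n-p-q+1)/(2n)$ satisfies the bound for every $\kappa<1$.

For weights $w\in\mathbb R^n$ with $W=\operatorname{diag}(w)$, define

$$B_w=(X^\top WX)^{-1}X^\top WY,\qquad R_w=Y-XB_w,\qquad S_w=R_w^\top WR_w,$$

$$L(w)=\frac nq\log\det S_w,\qquad D_i(w)=\frac nq\,(R_wS_w^{-1}R_w^\top)_{ii}.$$

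Then $\nabla L=D$ and $\sum_iw_iD_i(w)=n$. For $\tau>0$, the pair $(B_w,\,qS_w/(n\tau))$ has

$$t_i=\tau D_i(w),\qquad \frac nq\log\det S=L(w)-n\log\tau+n\log\frac qn.\tag{2.3}$$

By the Lagrange conditions, every S-estimate is such a pair with $w_i=u(t_i)$.

We measure efficiency by comparison with least squares at the same sample size:

$$\mathrm{Eff}_n=\frac{E\|\widehat{\mathcal B}_{LS}-\mathcal B\|_F^2}{E\|\widehat{\mathcal B}-\mathcal B\|_F^2}.$$

## 3. Efficiency

### 3.1. The limiting problem

Let $\mathcal P$ be the set of compactly supported distributions $\mu$ on $[0,\infty)$ with $\mu(0,\infty)>\kappa$. For $\mu\in\mathcal P$ and $a\in[\alpha,\kappa]$, define the positive numbers $\xi_a$, $c_\mu$, $\tau_\mu$ and the function $G_\mu$ by

$$\int\frac{\xi_aw}{1+\xi_aw}\,d\mu=a,\qquad G_\mu(w)=\frac{c_\mu}{(1+\xi_\alpha w)(1+\xi_\kappa w)},$$

$$\int wG_\mu(w)\,d\mu=1,\qquad \int\varphi(\tau_\mu G_\mu(w))\,d\mu=r.$$

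If the weights are distributed as $\mu$, then $\tau_\mu G_\mu(w)$ is the limiting squared distance of an observation with weight $w$.

**Definition 2.** Let $\mathcal M$ be the set of minimizers over $\mathcal P$ of

$$J(\mu)=-\log\tau_\mu-\int_0^1\log\xi_{\alpha+a\gamma}\,da$$

that satisfy $w=u(\tau_\mu G_\mu(w))$ on their support. Further, let

$$\nu(\mu)=\int\Big(\frac{\xi_\alpha w}{1+\xi_\alpha w}\Big)^2d\mu,\qquad \mathcal E(\mu)=\frac{\alpha\{\alpha-\nu(\mu)\}}{(1-\alpha)\,\nu(\mu)}.$$

**Theorem 1.** *At the normal model under (2.2), the set $\mathcal M$ is nonempty and compact, and*

$$\min_{\mathcal M}\mathcal E\le\liminf\mathrm{Eff}_n\le\limsup\mathrm{Eff}_n\le\max_{\mathcal M}\mathcal E.$$

By Jensen's inequality $\nu(\mu)\ge\alpha^2$, so $\mathcal E(\mu)\le1$ with equality only for point masses. The only point mass that can belong to $\mathcal M$ is $\Delta_1$, the one at $w=1$. Thus the question is whether the estimator gives almost all clean observations the same weight.

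### 3.2. Full efficiency and its loss

Write $G=G_{\Delta_1}$, and define $\Psi$ as follows:

$$G(w)=\frac1{\{1+\alpha(w-1)\}\{1+\kappa(w-1)\}},\qquad \Psi(w)=\int_1^w\{u(sG(x))-x\}\,G'(x)\,dx.$$

The function $\Psi$ measures the cost of moving a single weight from 1 to $w$. It satisfies $\Psi(1)=\Psi'(1)=0$ and $\Psi''(1)=\beta(1-\theta\beta)$.

**Definition 3.** The pair $(\alpha,\gamma)$ is *stable* if $\mathcal M=\{\Delta_1\}$, $\theta\beta<1$, and $\Psi(w)>0$ for all $w\ge0$ with $w\ne1$.

**Theorem 2.** *For the biweight with $r\le1/2$, every pair $(\alpha,\gamma)$ allowed by (2.2) is stable. Hence $\mathrm{Eff}_n\to1$ at the normal model.*

For example, the theorem applies to $r=1/2$ and $p=0.49n$ with a slowly growing $q$. Fits that interpolate 49% of the observations are then available, and the global minimizer still behaves like least squares. Other losses do not share this property.

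**Theorem 3.** *Fix $\varphi$ and $r$, and consider the normal model under (2.2).*

*(i) There is a $\kappa_0>0$ such that all pairs with $\alpha+\gamma<\kappa_0$ are stable, so that $\mathrm{Eff}_n\to1$.*

*(ii) If $\Psi$ takes a negative value, then $\limsup\mathrm{Eff}_n<1$. This happens whenever*

$$(2\alpha+\gamma)\,\max\Big\{\theta,\ \frac{s\varphi'(s)}{2(1-r)}\Big\}>1.\tag{3.1}$$

A loss that is steep or sharply bent at $s$ therefore has two phases. In (3.1), a predictor counts twice as much as a response.

## 4. Second-Order Efficiency

**Theorem 4.** *At the normal model under (2.2), suppose that $(\alpha,\gamma)$ is stable and $q/\log n\to\infty$. Then*

$$q\,(1-\mathrm{Eff}_n)\longrightarrow K=\frac{2\theta^2(1-\alpha)(1-\gamma)}{\{1-\theta(2\alpha+\gamma)\}^2}.$$

The denominator reflects a feedback. An observation with a slightly large distance receives a smaller weight. It then attracts the fit less, and its distance grows further.

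Table 4.1. The constant $K$ for the biweight when $\gamma=0$.

| | $\alpha\to0$ | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.3$ | $\alpha=0.4$ |
|---|---|---|---|---|---|
| $r=25\%$ | 0.081 | 0.079 | 0.077 | 0.073 | 0.069 |
| $r=50\%$ | 0.540 | 0.606 | 0.689 | 0.799 | 0.950 |

For $q=50$ the first column gives the efficiencies 0.998 and 0.989. These agree with the fixed-dimensional values in Table 3.1 of Van Aelst and Willems (2005).

The two rows move in opposite directions. If $0<\theta<1/4$, then

$$\sqrt{(1-\alpha)(1-\gamma)}\le1-\kappa/2<1-\theta\beta,$$

so $K<2\theta^2$. The 25% biweight has $\theta\approx0.201$. To this order it is thus more efficient with many predictors than in the limit $\alpha,\gamma\to0$.

## 5. Examples

### 5.1. A published simulation

For $p=q=5$ and $r=25\%$, Table 3.2 of Van Aelst and Willems (2005) appears to show a marked loss of efficiency in small samples. Its entries are reciprocals of $n$ times the average variance, so the benchmark is the asymptotic variance of least squares. The inverse Wishart mean gives the exact benchmark

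$$\frac n{pq}E\|\widehat{\mathcal B}_{LS}-\mathcal B\|_F^2=\frac1p\Big\{1+\frac{(n+1)(p-1)}{n-p-1}\Big\}.\tag{5.1}$$

Multiplying by (5.1) turns the published figures into estimates of $\mathrm{Eff}_n$.

Table 5.1. Normal efficiencies for $p=q=5$ and $r=25\%$.

| | $n=30$ | $n=50$ | $n=100$ | $n=200$ | $n=\infty$ |
|---|---|---|---|---|---|
| Published | 0.778 | 0.865 | 0.917 | 0.956 | 0.976 |
| Multiplied by (5.1) | 0.960 | 0.975 | 0.972 | 0.984 | 0.976 |

Almost all of the apparent loss is shared by least squares, even when $p+q=n/3$. Theorem 2 predicts this for large $q$.

### 5.2. A mixture of two biweights

Let $\varphi_0$ be the biweight, $\varphi(t)=\{\varphi_0(t)+\varphi_0(t/\varepsilon)\}/2$ and $r=1/2$. The weight function is nonincreasing, and for fixed $\varepsilon\in(0,1)$ the classical efficiency tends to one with $q$.

Here $s$ solves $(1-s/\varepsilon)^3=\varphi_0(s)$. As $\varepsilon\to0$ we find $s\sim\varepsilon$ and $\theta\sim2(3\varepsilon)^{-1/3}$. Hence, for any $(\alpha,\gamma)$ allowed by (2.2), a small enough $\varepsilon$ gives $\limsup\mathrm{Eff}_n<1$. Monotone weights alone do not suffice for Theorem 2.

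## 6. Remarks

The results carry over to remote outliers. Send the responses of $m$ observations to infinity, where $m/n$ is below the breakdown point and $\lim m/n<r$. Eventually these observations have $\varphi(t_i)=1$. The estimate is then an S-estimate of the remaining data with constant $(nr-m)/(n-m)$, and (2.2) holds for the reduced problem. For the biweight with $r\le1/2$, Theorems 2 and 4 therefore apply with this constant, relative to least squares on the clean data. This says nothing about outliers at moderate distances, which can cause a large bias when $q$ is large (Rocke (1996), Maronna and Yohai (2017)).

We have not treated $\alpha=0$, fixed $q$, or Student errors. The theorems concern the global minimizer, which a given algorithm need not find.

## Appendix: Proofs

### A.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $c,C$ for positive constants. Events are *good* if their complements have probability $O(n^{-3})$. On good events, all $o(\cdot)$ and $O(\cdot)$ bounds are deterministic. A statement with a parameter $\delta$ or $\varepsilon$ is applied to the values $1/j$, $j\le j_n$, with $j_n\to\infty$ slowly, so that one sequence of good events serves for all values.

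We use two concentration inequalities (see Ledoux (2001)).

- *Gaussian isoperimetry.* If $P(Z\in\mathcal A)\ge1/2$, the Frobenius distance from $Z$ to $\mathcal A$ exceeds $x$ with probability at most $e^{-x^2/2}$.
- *Lévy's inequality.* A 1-Lipschitz function of a uniform point on the unit sphere of $\mathbb R^n$ differs from its mean by more than $x$ with probability at most $2e^{-cnx^2}$.

Let $\mathcal W_\delta$ be the set of $w\in[0,1/\delta]^n$ with at least $(\kappa+\delta)n$ entries not less than $\delta$. By (2.1) and Markov's inequality, a fraction at least $1-r/(1-\varepsilon)$ of the observations have $\varphi(t_i)\le1-\varepsilon$. By condition 2, the S-weights therefore lie in $\mathcal W_\delta$ for a fixed $\delta$. In the same way, every $\mu\in\mathcal M$ lies in the compact set of distributions on $[0,1/\delta]$ with $\mu[\delta,\infty)\ge\kappa+\delta$. All quantities of Section 3.1 are continuous on that set, so $\mathcal M$ is compact.

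The first lemma is a known type of bound (compare Wang (2018)). Let $\Theta$ be the maximum of $\|Z\|/\sqrt n$ and of $\sqrt n/\sigma_{\min}(Z_I)$ over all row sets with $|I|\ge(\kappa+\delta/2)n$.

**Lemma 1.** *For large $n$ and all $x\ge C$, we have $P(\Theta>x)\le x^{-cn}$.*

*Proof.* For large $y$ we have $P(\|Z\|>y\sqrt n)\le y^{-n}$. After centering, the nonconstant columns of $Z_I$ have the singular values of an $(|I|-1)\times(p+q-1)$ standard normal matrix. Suppose that $\|Z\|\le y\sqrt n$ and that the smallest of these is below $\varepsilon\sqrt n$. Then some point of an $(\varepsilon/y)$-net of the sphere has an image shorter than $2\varepsilon\sqrt n$. This has probability at most $(3y/\varepsilon)^{p+q-1}(C\varepsilon)^{|I|-1}$.

Summing over $I$ gives at most $(Cy)^n\varepsilon^{\delta n/4}$. This is below $y^{-n}$ when $\varepsilon$ is a large fixed power of $1/y$. Restoring the intercept costs a factor $c/y$ in the smallest singular value. ∎

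Thus $\mathcal G=\{\Theta\le C\}$ has probability at least $1-e^{-n}$, and each moment of $\Theta$ is bounded. Since $\|B_w\|_F^2\le Cq\Theta^8$ on $\mathcal W_\delta$, the complement of a good event contributes $O(qn^{-3/2})=o(1)$ to both mean squared errors. We may therefore work on good events.

On $\mathcal G$ and for $w\in\mathcal W_\delta$, the eigenvalues of $X^\top WX$ and $Z^\top WZ$ lie in $[cn,Cn]$, also after deletion of one row. The Lipschitz bounds below follow from this and the identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$. They hold between any two points of $\mathcal G$.

### A.2. Proof of Theorem 1

Let $\mu_w$ be the empirical distribution of $w$. For weights independent of the data, the next lemma is a familiar leave-one-out calculation (compare Couillet et al. (2015) and El Karoui and Purdom (2018)). What we need is its uniformity.

**Lemma 2.** *On good events, uniformly in $w\in\mathcal W_\delta$,*

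$$\frac1n\sum_i|D_i(w)-G_{\mu_w}(w_i)|=o(1),\qquad \frac{\|B_w\|_F^2}q=\frac{\nu(\mu_w)}{\alpha-\nu(\mu_w)}+o(1).$$

*Proof.* First fix $w$. Let $M_X=X^\top WX$, $M_Z=Z^\top WZ$ and $\Omega=M_Z^{-1}-(M_X^{-1}\oplus0)$. The matrix $\Omega$ is positive semidefinite of rank $q$, and $D_i=(n/q)\mathbf z_i^\top\Omega\mathbf z_i$. Let a subscript $(i)$ denote deletion of row $i$, and put

$$a_i=\mathbf x_i^\top M_{X(i)}^{-1}\mathbf x_i,\qquad b_i=\mathbf z_i^\top M_{Z(i)}^{-1}\mathbf z_i,\qquad \zeta_i=\frac nq\,\mathbf z_i^\top\Omega_{(i)}\mathbf z_i.$$

The Sherman–Morrison formula gives $D_i=\zeta_i/\{(1+w_ia_i)(1+w_ib_i)\}$.

For a fixed symmetric $A$, the form $\mathbf z_i^\top A\mathbf z_i$ has mean $\operatorname{tr}A$ and variance at most $2\|A\|_F^2$. Deleting a row changes the traces of the inverses by $O(1/n)$. Hence, in root mean square on $\mathcal G$, the variables $a_i,b_i,\zeta_i$ are within $O(q^{-1/2})$ of $\operatorname{tr}M_X^{-1}$, $\operatorname{tr}M_Z^{-1}$ and $(n/q)\operatorname{tr}\Omega$. The identities

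$$\sum_i\frac{w_ia_i}{1+w_ia_i}=p,\qquad\sum_i\frac{w_ib_i}{1+w_ib_i}=p+q,\qquad\sum_iw_iD_i=n$$

identify these three quantities as $\xi_\alpha$, $\xi_\kappa$ and $c_{\mu_w}$, up to $o_P(1)$. This proves the first claim in probability.

Given $X$, the columns of $B_w$ are independent centered normal vectors. Therefore

$$\frac{\|B_w\|_F^2}q=\sum_iw_i^2\,\mathbf x_i^\top M_X^{-2}\mathbf x_i+o_P(1),\qquad\text{while}\qquad\operatorname{tr}M_X^{-1}=\sum_iw_i\,\mathbf x_i^\top M_X^{-2}\mathbf x_i.$$

Here $\mathbf x_i^\top M_X^{-2}\mathbf x_i=\mathbf x_i^\top M_{X(i)}^{-2}\mathbf x_i/(1+w_ia_i)^2$. As before, the numerator may be replaced by $\operatorname{tr}M_X^{-2}$. Taking the ratio of the two sums proves the second claim in probability.

None of these bounds depends on $w$. So there are $\varepsilon_n\to0$ and sets $\mathcal A_w\subset\mathcal G$ of probability at least $1/2$ on which both errors are below $\varepsilon_n$.

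The matrix $Z\Omega Z^\top$ has rank $q$. It is $Cn^{-1/2}$-Lipschitz in $Z$ for the Frobenius norm, and $C$-Lipschitz in $w$ from the maximum norm to the operator norm. The same bounds hold for $B_w$. The $\ell_1$ norm of a diagonal is at most the nuclear norm. Hence both $\|D-D'\|_1/n$ and $\|B_w-B'_{w'}\|_F/\sqrt q$ are at most

$$C\big\{\|Z-Z'\|_F/\sqrt{nq}+\|w-w'\|_\infty\big\}.$$

Take a grid of mesh $1/q$ in $\mathcal W_\delta$, with at most $(Cq)^n$ points. By isoperimetry, with probability at least $1-e^{-n}$, the matrix $Z$ lies within $C\sqrt{n\log q}$ of $\mathcal A_w$ for every grid point $w$. The additional error is $O(\sqrt{\log q/q})=o(1)$. ∎

Let $\ell(\mu)=J(\mu)+\log\tau_\mu$. Its derivative along a signed measure $\pi$ of mass zero, and its partial derivatives, are

$$\dot\ell=\int\Big(\int_0^wG_\mu\Big)d\pi(w),\qquad \frac{\partial\, n\ell(\mu_w)}{\partial w_i}=G_{\mu_w}(w_i).\tag{A.1}$$

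For $\gamma=0$ this is implicit differentiation of $\xi_\alpha$. For $\gamma>0$, note that $c_\mu=(\xi_\kappa-\xi_\alpha)/\gamma$ and

$$\gamma\ell(\mu)=\int\log\frac{1+\xi_\kappa w}{1+\xi_\alpha w}\,d\mu-\kappa\log\xi_\kappa+\alpha\log\xi_\alpha,$$

and that the right side is stationary in $\xi_\alpha$ and $\xi_\kappa$. Integrating Lemma 2 along the segment from $\mathbf 1$ to $w$ gives, uniformly on $\mathcal W_\delta$,

$$\{L(w)-L(\mathbf 1)\}/n=\ell(\mu_w)-\ell(\Delta_1)+o(1).\tag{A.2}$$

Take any sequence of data sets in the good events, with S-weights $w$. The factor in (2.3) is $\tau_n=n^{-1}\sum_it_iu(t_i)$, which is bounded. Pass to a subsequence along which $\mu_w\to\mu$ and $\tau_n$ converges. By Lemma 2 and (2.1), the limit of $\tau_n$ is $\tau_\mu$. Also $w=u(\tau_\mu G_\mu(w))$ on the support of $\mu$.

Now let $\mu'\in\mathcal P$ and $\tau'<\tau_{\mu'}$. Choose $w'\in\mathcal W_{\delta'}$, for a suitable $\delta'$, with $\mu_{w'}\to\mu'$. The average of $\varphi(\tau D_i(w'))$ is eventually below $r$ at $\tau=\tau'$. As $\tau\to\infty$ it tends to at least $1-(p+q)/n>r$. So some $\tau\ge\tau'$ satisfies (2.1). Minimality, (2.3) and (A.2) give $J(\mu)\le\ell(\mu')-\log\tau'$.

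Letting $\tau'\uparrow\tau_{\mu'}$ shows that $\mu\in\mathcal M$. The second part of Lemma 2 and (5.1) complete the proof. ∎

### A.3. Proofs of Theorems 2 and 3

For $\mu\in\mathcal M$, write $\tau=\tau_\mu$ and define

$$\Psi_\mu(w)=\int_0^wG_\mu-wG_\mu(w)+\frac{\varphi(\tau G_\mu(w))}{\tau\varphi'(s)}.$$

Then $\Psi_\mu'=\{u(\tau G_\mu)-w\}G_\mu'$. For $\mu=\Delta_1$ we have $\tau=s$, and this expression equals $\Psi$ up to a constant.

**Lemma 3.** *Every $\mu\in\mathcal M$ is concentrated on the global minimizers of $\Psi_\mu$ over $[0,\infty)$.*

*Proof.* Differentiate along $\pi=\Delta_{w_0}-\mu$, where $w_0\ge0$. The normalization of $G_\mu$ gives $\int w\dot G_\mu\,d\mu=-\int wG_\mu\,d\pi$. On the support of $\mu$ we have $\varphi'(\tau G_\mu)=\varphi'(s)w$. The equation for $\tau$ therefore gives

$$\int\varphi(\tau G_\mu)\,d\pi+\varphi'(s)\Big\{\dot\tau-\tau\int wG_\mu\,d\pi\Big\}=0.$$

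With (A.1) we obtain $0\le\dot J=\Psi_\mu(w_0)-\int\Psi_\mu\,d\mu$ for every $w_0$. ∎

*Proof of Theorem 2.* Let $\mu\in\mathcal M$. We show that $\Psi_\mu$ has only one minimizer. Then $\mu=\Delta_1$ by Lemma 3, and $\Psi>0$ away from 1. The remaining condition follows from $\beta<2(1-s)^3$, which gives $\theta\beta<4s(1-s)^2<1$.

Use the variable $t=\tau G_\mu(w)\in(0,z]$, where $z=\tau c_\mu$, and write $w(t)$ for the inverse map. Then $\tau\,d\Psi_\mu/dt=u(t)-w(t)$. This has the sign of $F(t)-z$, where

$$F(t)=t\,\{1+\xi_\alpha u(t)\}\{1+\xi_\kappa u(t)\}.$$

Let $t_1$ be the smallest minimizer. By Lemma 3 and $\int\varphi(t)\,d\mu=\varphi(s)$, we have $t_1\le s<1/4$. If $t_1=z$, the derivative there would be $u(z)/\tau>0$, which is impossible. So $t_1<z$ and $w_1:=w(t_1)=u(t_1)$.

*Case $z\le1$.* As a function of $w$, the quantity $t^{-1/2}-1$ is concave and is nonnegative at zero. Writing $t=d^2$ and $t_1=d_1^2$, we get

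$$w(t)\le w_1\,\frac{1/d-1}{1/d_1-1}\qquad(t_1<t\le z).$$

Also $u(t)=w_1(1-d^2)^2/(1-d_1^2)^2$. So the increase of $\tau\Psi_\mu/w_1$ from $t_1$ to $t$ is at least

$$H(d)=\frac2{(1-d_1^2)^2}\int_{d_1}^d(1-x)\{f(x)-f(d_1)\}\,dx,\qquad f(x)=x(1-x)(1+x)^2.$$

The function $f$ is log-concave and increases on $[0,1/2]$. Hence $H$ first increases and then decreases on $[d_1,1]$. Since $H(1)=(1-d_1)(1-2d_1)/3>0$, we have $H>0$ on $(d_1,1]$. Thus $t_1$ is the only minimizer.

*Case $z>1$.* For $t\le1$ and $x=1-t$, we can write $F=(1-x)(1+ax^2+bx^4)$ with $a,b>0$. Then

$$F'(t)=1-k(x),\qquad k(x)=a(2x-3x^2)+b(4x^3-5x^4).$$

The derivative $k'$ is positive on $[0,1/3]$ and negative on $[3/5,1]$. In between it has the sign of $bx^2(12-20x)/(6x-2)-a$, which is decreasing. So $k$ is unimodal.

Consequently, on $[0,1]$ the function $F$ either increases, or increases, decreases and increases again. On the last increasing stretch $F\le F(1)=1<z$, and $F(t)=t<z$ on $[1,z)$. Therefore $F$ crosses $z$ upwards at most once in $(0,z)$. The only possible minimizer besides $t_1$ is $t=z$, that is, $w=0$.

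It follows that $\mu=h\Delta_{w_1}+(1-h)\Delta_0$ with $\kappa<h\le1$. The defining equations give

$$w_1G_\mu(w_1)=\frac1h,\qquad 1+\xi_\kappa w_1=\frac h{h-\kappa},\qquad h\varphi(t_1)=h-(1-r).$$

By concavity of $\varphi$, we have $\tau\varphi'(s)=ht_1\varphi'(t_1)\le h\varphi(t_1)$. For $w\le w_1$,

$$G_\mu(w)\le G_\mu(w_1)\Big(\frac{1+\xi_\kappa w_1}{1+\xi_\kappa w}\Big)^2,\qquad\text{so}\qquad\int_0^{w_1}G_\mu\le\frac1{h-\kappa}.$$

Since $\kappa<1-r$, these bounds yield

$$\Psi_\mu(0)-\Psi_\mu(w_1)\ge-\frac1{h-\kappa}+\frac1h+\frac{1-\varphi(t_1)}{h\varphi(t_1)}=\frac1{h-(1-r)}-\frac1{h-\kappa}>0.$$

Thus $w=0$ is not a minimizer. ∎

*Proof of Theorem 3.* (i) For small $\kappa$, the $\delta$ of Section A.1 can be chosen to depend only on $\varphi$ and $r$. Hence $\xi_\alpha\le\xi_\kappa\le C\kappa$ for $\mu\in\mathcal M$. The map $w\mapsto u(\tau G_\mu(w))$ has Lipschitz constant at most $(\xi_\alpha+\xi_\kappa)\sup_t|tu'(t)|$, which is below one for small $\kappa$. Its fixed point is then unique, so $\mu=\Delta_1$. The same bound shows that $\theta\beta<1$ and that $\Psi'(w)$ has the sign of $w-1$.

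(ii) By Lemma 3, $\Delta_1\notin\mathcal M$. So $\mathcal E<1$ on the compact set $\mathcal M$, and Theorem 1 applies.

It remains to check (3.1). If $\theta\beta>1$, then $\Psi''(1)<0$. For the other alternative, convexity of $G$ gives $\int_0^1G\ge1+\beta/2$. Hence $\Psi(0)\le-\beta/2+(1-r)/\{s\varphi'(s)\}<0$. ∎

### A.4. Proof of Theorem 4

Put $\gamma_n=q/n$ and

$$P=X(X^\top X)^{-1}X^\top,\qquad T=nX(X^\top X)^{-2}X^\top,$$

$$R=(I-P)Y,\qquad U=R(R^\top R)^{-1/2},\qquad Q=UU^\top.$$

Let $e_i=D_i(\mathbf 1)-1=Q_{ii}/\gamma_n-1$, so that $\sum_ie_i=0$. The matrix $Q$ is a uniformly distributed projection of rank $q$ in $\mathbf 1^\perp$. Hence $nQ_{ii}/(n-1)$ has the Beta$(q/2,(n-1-q)/2)$ distribution, and

$$E\,\gamma_n\|e\|^2=\frac{2(n-1-q)}{n+1}\to2(1-\gamma).\tag{A.3}$$

Write $A^\circ$ for $A$ with its diagonal set to zero, $\circ$ for the entrywise product, and $\Upsilon_i$ for row $i$ of $\Upsilon$.

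**Lemma 4.** *Let $A\in\{P,Q,T\}$ and $\Upsilon\in\{U,R/\sqrt n\}$. The following hold on good events.*

*(a) Uniformly in $i$, $A_{ii}=\operatorname{tr}A/n+o(1)$ and $\|\Upsilon_i\|^2=(1+o(1))\|\Upsilon\|_F^2/n=O(\gamma_n)$. In particular $\|e\|_\infty=o(1)$. Also $\gamma_n\|e\|^2=O(1)$.*

*(b) If $\sum_if_i=o(\sqrt n\|f\|)$, then $f^\top(A^\circ\circ\Upsilon\Upsilon^\top)f=o(\gamma_n\|f\|^2)$.*

*(c) If $f$ and $g$ have bounded entries and norms $O(m)$, where $m=o(\sqrt n)$, then*

$$\sum_i|g_i|\,\|(A^\circ\operatorname{diag}(f)\Upsilon)_i\|^2=o(\gamma_nm^2+1).$$

*Proof.* On $\mathcal G$, the matrices $A$ and $\Upsilon$ have bounded norm and are $Cn^{-1/2}$-Lipschitz in $Z$ for the Frobenius norm.

*Step 1.* The law of $Z$ is invariant under orthogonal maps $O$ that fix $\mathbf 1$. These send $A$ to $OAO^\top$ and $\Upsilon$ to $O\Upsilon$. For a unit vector $a$, the average of $a^\top Aa$ over these maps is $\operatorname{tr}A/n+O(\{1+(\mathbf 1^\top a)^2\}/n)$. By Lévy's inequality, a deviation $\varepsilon$ from this average has probability at most $2e^{-cn\varepsilon^2}$.

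Apply this to $1/4$-nets of the unit vectors supported on sets $I$ of size at most $\eta n$, with $\eta$ small given $\varepsilon$. We obtain the first claim of (a), and

$$\|A^\circ_{II}\|=o(1)\quad\text{whenever }|I|=o(n).\tag{A.4}$$

Vectors with two nonzero entries give $\max_{ij}|A^\circ_{ij}|^2\le Cn^{-1}\log n$. For $\|\Upsilon_i\|$, a relative deviation $\varepsilon$ has probability at most $2e^{-cq\varepsilon^2}$. Since $q/\log n\to\infty$, the second claim of (a) follows. Let $\mathcal G'\subset\mathcal G$ be the good, permutation invariant event on which these bounds hold.

*Step 2.* Let $H=A^\circ\circ\Upsilon\Upsilon^\top$. Fix $\sigma\in\{-1,1\}^n$ and let $\tilde\sigma$ be its centered version. With probability at least $1/2$, we have $Z\in\mathcal G'$ together with the following three bounds.

- $\gamma_n\|e\|^2\le C$. This follows from (A.3) and Markov's inequality.
- All rows of $A^\circ\operatorname{diag}(\sigma)\Upsilon$ and $A^\circ\Upsilon$ have norm at most $C\sqrt{\gamma_n}$. For $A=Q=UU^\top$, this follows from Step 1. For $A=P$ or $T$, each squared row norm is, given $X$, bounded by $C/n$ times a $\chi_q^2$ variable.
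- $\|H\tilde\sigma\|^2\le C\gamma_n\log n$. Indeed, its average over permutations of the rows of $Z$ is at most $\|H\|_F^2\|\tilde\sigma\|^2/(n-1)$, and $\|H\|_F^2\le C\gamma_n\log n$ on $\mathcal G'$.

By isoperimetry, on a good event there is for every $\sigma$ a matrix $Z'$ with these properties and $\|Z-Z'\|_F\le C\sqrt n$. Passing from $Z'$ to $Z$ changes $\Upsilon$, $A^\circ\Upsilon$ and $A^\circ\operatorname{diag}(\sigma)\Upsilon$ by $O(1)$ in Frobenius norm. It changes $e$ by $O(\gamma_n^{-1/2})$, which completes (a).

The $i$th entry of $H\tilde\sigma$ is the inner product of $\Upsilon_i$ with $(A^\circ\operatorname{diag}(\tilde\sigma)\Upsilon)_i$. Using the row bound for the first factor at $Z$ and for the second at $Z'$, we see that $H\tilde\sigma$ changes by $O(\sqrt{\gamma_n})$. Convexity extends the resulting bounds from sign vectors to all $f$:

$$\|H(f-\bar f\mathbf 1)\|\le C\|f\|_\infty\sqrt{\gamma_n\log n},\tag{A.5}$$

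$$\sum_{i\in I}\|(A^\circ\operatorname{diag}(f)\Upsilon)_i\|^2\le C\|f\|_\infty^2(\gamma_n|I|+1)\quad\text{for every }I.\tag{A.6}$$

*Step 3.* For (b), take $\|f\|=1$. Write $f=f'+f''$, where $f''$ contains the entries larger in absolute value than $(q/\log n)^{1/4}n^{-1/2}$. Its support has size $o(n)$, so both parts have mean $o(n^{-1/2})$.

Schur's bound gives $\|H_{II}\|\le C\gamma_n\|A^\circ_{II}\|$ for every $I$. Hence $f''^\top Hf''=o(\gamma_n)$ by (A.4). From (A.5) and $\|H\|\le C\gamma_n$ we get $\|Hf'\|=o(\gamma_n)$. This proves (b).

For (c), choose $\eta\to0$ with $m/\sqrt n=o(\eta^2)$. Put $I=\{i:|g_i|>\eta\}$ and $I'=I\cup\{i:|f_i|>\eta^2\}$. Then $|I|=O(m^2/\eta^2)$ and $|I'|=o(n)$. The rows outside $I$ contribute $O(\eta\gamma_nm^2)$. On the rows in $I$, the part of $f$ supported on $I'$ contributes $o(\gamma_nm^2)$ by (A.4). The rest of $f$ contributes $O(\eta^2\gamma_nm^2+\eta^4)$ by (A.6). ∎

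**Lemma 5.** *On good events, let $w=\mathbf 1+v\ge0$ have bounded entries, with $\sum_iv_i=0$ and $\|v\|=o(\sqrt n)$. Put $m^2=\|v\|^2+1/\gamma_n$. Then*

$$L(w)-L(\mathbf 1)=\sum_i\int_1^{w_i}G+e^\top v+o(m^2).\tag{A.7}$$

*Moreover, $D_i(w)=G(w_i)+e_i+\eta_i+\eta_i'$ with $\|\eta\|=o(m)$ and $\|\eta'\|_1=o(m^2)$.*

*Proof.* We prove (A.7) under the weaker restriction $w_i\ge-\delta'$, for a small fixed $\delta'>0$. All but $o(n)$ weights exceed $1/2$, so $Z^\top WZ\succeq cZ^\top Z$ still holds.

Put $V=\operatorname{diag}(v)$ and $P_a=P+aQ$ for $0\le a\le1$. Then $I+P_a^{1/2}VP_a^{1/2}\succeq cI$. Since $P_1$ is the projection onto the columns of $Z$,

$$\gamma_n\{L(w)-L(\mathbf 1)\}=\log\frac{\det(I+VP_1)}{\det(I+VP_0)}=\int_0^1\operatorname{tr}(Q\Gamma_a)\,da,$$

where

$$\Gamma_a=(I+VP_a)^{-1}V=V-VP_a^{1/2}(I+P_a^{1/2}VP_a^{1/2})^{-1}P_a^{1/2}V.$$

The matrix $\Gamma_a$ is symmetric and satisfies $-C|V|\preceq\Gamma_a\preceq C|V|$. Let $N=P^\circ+aQ^\circ$, $f_i=v_i/\{1+(P_a)_{ii}v_i\}$ and $F=\operatorname{diag}(f)$. The identity $\Gamma_a=F-FN\Gamma_a$ and its transpose give

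$$\Gamma_a=F-FNF+FN\Gamma_aNF.$$

We have $\sum_if_i=O(\|v\|^2)$. By Lemma 4(b), the second term contributes $o(\gamma_nm^2)$ to the trace. The third contributes at most $C\sum_i|v_i|\,\|(NFU)_i\|^2$ in absolute value, which is $o(\gamma_nm^2)$ by Lemma 4(c). By Lemma 4(a),

$$\frac{\operatorname{tr}(QF)}{\gamma_n}=\sum_i(1+e_i)f_i=\sum_i\frac{v_i}{1+(\alpha+a\gamma)v_i}+e^\top v+o(\|v\|^2).$$

Integration over $a$ gives (A.7).

Now let $d_i=D_i(w)-G(w_i)-e_i$. Choose $b$ such that the truncations $g_i$ of $d_i-b$ to $[-1,1]$ sum to zero, and put $\eta'=d-b\mathbf 1-g$. Then $g^\top d=\|g\|^2+\|\eta'\|_1$.

The function $L$ is concave, because $S_w$ is the minimum over $B$, in the semidefinite order, of $(Y-XB)^\top W(Y-XB)$. Therefore $L(w-\lambda g)-L(w)\le-\lambda g^\top D(w)$. Take $\lambda=\lambda_0\min(1,m/\|g\|)$ with a small fixed $\lambda_0\le\delta'$, and apply (A.7) at both points. This gives

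$$\lambda(\|g\|^2+\|\eta'\|_1)\le C\lambda^2\|g\|^2+o(m^2).$$

For large $n$ this excludes $\|g\|>m$. It then yields $\|g\|^2+\|\eta'\|_1=o(m^2)$.

Finally, $\sum_iw_iD_i=n$ implies $w^\top d=O(m^2)$, so $b=O(m^2/n)$. As $m=o(\sqrt n)$, we may take $\eta=g+b\mathbf 1$. ∎

*Expansion of the objective.* For $w$ as in Lemma 5, let $\tau=\sigma s$ be the factor in (2.3) that satisfies (2.1). Since $D(w)\to\mathbf 1$ in the mean, $\sigma\to1$. Put $\Phi(x)=\{\varphi(sx)-r\}/\{s\varphi'(s)\}$, so that $\Phi(1)=0$, $\Phi'(1)=1$ and $\Phi''(1)=-\theta$. The mean value theorem and $\sum_iw_i(D_i-1)=0$ give

$$-n\log\sigma=(1+o(1))\sum_i\{\Phi(D_i)-w_i(D_i-1)\}.$$

The derivative of the summand at $x$ is bounded, and is $O(|x-1|+|v_i|)$. We can therefore drop first $\eta'$ and then $\eta$ at a cost of $o(m^2)$.

Next expand in $e_i$ around $G(w_i)$. For each $\varepsilon>0$,

$$|u(sG(w_i))-w_i-(\theta\beta-1)v_i|\le\varepsilon|v_i|+C_\varepsilon v_i^2.$$

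For large $n$, the second derivative in the remainder differs from $-\theta$ by at most $\varepsilon+C_\varepsilon v_i^2$. As $\|e\|_\infty=o(1)$, the sum equals

$$\sum_i\{\Phi(G(w_i))-w_i(G(w_i)-1)\}+(\theta\beta-1)e^\top v-\frac\theta2\|e\|^2+o(m^2),$$

which is $O(m^2)$. Adding (A.7), we obtain

$$L(w)-L(\mathbf 1)-n\log\sigma=\sum_i\Psi(w_i)+\theta\beta\,e^\top v-\frac\theta2\|e\|^2+o(m^2).\tag{A.8}$$

If the constant in (2.1) depends on $n$, use the corresponding $s$ in $\sigma$ and $\Phi$. This changes $\Phi''$ uniformly by $o(1)$ and leaves (A.8) intact.

*The weights.* Let $\mathbf 1+v$ be the S-weights, rescaled to have mean one. By stability and Section A.2, $\|v\|=o(\sqrt n)$. Put

$$v^0=-\frac{\theta\,e}{1-\theta\beta},\qquad\text{so that}\qquad\theta\beta e_i=-\Psi'(1+v_i^0)+o(|e_i|).$$

By minimality, the left side of (A.8) is no larger at $v$ than at $v^0$. Hence

$$\sum_i\{\Psi(1+v_i)-\Psi(1+v_i^0)-\Psi'(1+v_i^0)(v_i-v_i^0)\}\le o(m^2).$$

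Each summand is at least $c(v_i-v_i^0)^2$. For small $v_i$ this follows from $\Psi''(1)>0$. For other $v_i$ it follows from $\Psi>0$ and $\|v^0\|_\infty\to0$. Since $m^2\le2\|v-v^0\|^2+C/\gamma_n$, we conclude that

$$\gamma_n\|v-v^0\|^2\to0.\tag{A.9}$$

*The coefficients.* Let $\widetilde B=\widehat{\mathcal B}-\widehat{\mathcal B}_{LS}$, $V^0=\operatorname{diag}(v^0)$ and $B^0=(X^\top X)^{-1}X^\top V^0R$. The normal equations give

$$X^\top WX(\widetilde B-B^0)=X^\top\{(V-V^0)R-V(P-P^\circ)V^0R-VP^\circ V^0R\}.$$

The three terms in braces have Frobenius norm $o(\sqrt n)$. For the first this follows from (A.9), for the second from $\|v^0\|_\infty\to0$, and for the third from Lemma 4(c). So $\|\widetilde B-B^0\|_F\to0$. By Lemma 4(a) and (b),

$$\|B^0\|_F^2=v^{0\top}\Big(T\circ\frac{RR^\top}n\Big)v^0=\operatorname{tr}(X^\top X)^{-1}\cdot\frac{\|R\|_F^2}{nq}\cdot\gamma_n\|v^0\|^2+o(1).$$

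All three factors are bounded on the good events. The first two tend in probability to $\alpha/(1-\alpha)$ and $1-\alpha$. The complements of the good events do not affect (A.3), because $\gamma_n\|e\|^2\le n$. Therefore

$$E\|\widetilde B\|_F^2\to\frac{2\alpha\theta^2(1-\gamma)}{(1-\theta\beta)^2}.$$

By equivariance, $\widetilde B$ is a function of $(X,R)$. Given $X$, the estimator $\widehat{\mathcal B}_{LS}$ has mean zero and is independent of $R$. Hence

$$E\|\widehat{\mathcal B}\|_F^2=E\|\widehat{\mathcal B}_{LS}\|_F^2+E\|\widetilde B\|_F^2.$$

By (5.1), $E\|\widehat{\mathcal B}_{LS}\|_F^2\sim q\alpha/(1-\alpha)$, and the theorem follows. ∎
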